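# The exact cost of planning with a frequent state: variable-length episodes and the optimality of policy iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the Bellman operator are needed to solve an average reward MDP in which every policy reaches a frequent state within $H$ steps with probability at least $p$. Agrawal and Agrawal base their Q-learning algorithm for this setting on an operator that uses $H$ evaluations and has stated contraction factor $1-p/H$. For $p<1$, we show that the best amortized factor per $H$ evaluations is exactly $1-p$. Our main result concerns $p=1$, that is, episodes of bounded length. Episodes of length exactly $H$ are solved by $H$ evaluations. We construct MDPs whose episodes last either $H-1$ or $H$ steps, on which every randomized algorithm needs
$$(H-1-o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}$$
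evaluations to reach accuracy $\epsilon$. This holds even if each evaluation reveals the entire model of the greedy policy. The bound is tight, including its constant: Howard's policy iteration attains it without knowing $H$ or the frequent state.

## 1 Introduction

Most algorithms for Markov decision processes (MDPs) access the model through the Bellman operator $L$. Value iteration applies it repeatedly, policy iteration linearizes it, and Q-learning estimates it from samples. In an episodic MDP of length $H$, backward induction finds the exact solution with $H$ applications. Under the average reward criterion there is no last step to start from, and the speed of convergence depends on the recurrence structure of the MDP.

Agrawal and Agrawal (2025) study a setting that contains both cases: all policies visit some *frequent state* within $H$ steps with probability at least $p$. One motivation is a task that is attempted repeatedly and whose duration depends on the policy. Their algorithm estimates and iterates the operator $\overline L=\frac1H\sum_{h=1}^H L^h$, for which they state the span contraction factor $1-p/H$. This amounts to order $(H^2/p)\ln(1/\epsilon)$ evaluations of $L$ for accuracy $\epsilon$, even when $p=1$.

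We ask how far any other use of $L$ could lower this count. In particular, are episodes of length *at most* $H$ as easy as episodes of length *exactly* $H$?

**Our contributions.** Our main contribution is a lower bound showing that they are not. With variable-length episodes, the optimal gain is the root of a convex function, and one backward pass evaluates this function at one point. We prove that the cost of a pass and the cost of root finding multiply, although one evaluation of $L$ updates all states at once and different passes may overlap. A single optional step at the end of the episode suffices for this.

We then show that policy iteration matches the lower bound. The reason is that every $H-1$ of its iterations make at least as much progress as one step of the secant method. The same comparison gives the optimal linear rate for $p<1$.

These results concern exact evaluations of $L$, which form the planning component of the algorithm of Agrawal and Agrawal. They are not regret bounds. We use the factor $1-p/H$ only as a point of comparison, and no proof relies on it.

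**Organization.** Section 2 gives the setting, the results and the related work. Section 3 constructs the hard MDPs, and Section 4 proves the matching bounds for $p=1$. The remaining proofs are in the appendix.

## 2 Our setting and main results

### 2.1 Our setting: Bellman calls in an MDP with a frequent state

Consider a finite MDP $(\mathcal S,\mathcal A,P,R)$ with rewards in $[0,1]$ and Bellman operator
$$[Lv](s)=\max_a\{R(s,a)+P_{s,a}\cdot v\}.$$
Fix a state $s_0$. Start the process at time $0$, and let $\tau$ be the first time $t\ge1$ at which it is in $s_0$. We use the two assumptions of Agrawal and Agrawal. Each must hold from every starting state and under every policy, stationary or not.

**Assumption 1.** $\mathbb E[\tau]\le H$.

**Assumption 2.** $\Pr(\tau\le H)\ge p$, where $p>0$.

Under either assumption, a stationary policy $\pi$ has a gain $\rho^\pi$ that does not depend on the starting state. The optimal gain $\rho^*$ and optimal bias $V^*$ satisfy $LV^*=V^*+\rho^*\mathbf 1$. We write $\operatorname{span}(v)=\max_s v(s)-\min_s v(s)$, and $\|\cdot\|$ is the maximum norm.

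An *episode* is an excursion from $s_0$ back to $s_0$. The MDP is *time-indexed* if its states are partitioned into known layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, and every transition goes to the next layer or to $s_0$. This is the usual episodic model with early termination allowed.

**Bellman calls.** A *call* submits any vector $v\in\mathbb R^{\mathcal S}$. For every state $s$, the answer contains the lowest-numbered action $a$ attaining $[Lv](s)$, together with $R(s,a)$ and $P_{s,a}$. The caller thus learns $Lv$ and can evaluate the greedy policy exactly. Computation between calls is free. An algorithm is *value-only* if it uses only $Lv$ from each answer.

One application of $\overline L$ costs $H$ calls. *Policy iteration* first submits $0$, and afterwards submits a bias vector of the policy returned by the previous call. It uses one call per iteration.

An algorithm *succeeds* if it outputs a number within $\epsilon$ of $\rho^*$, or a deterministic stationary policy with gain at least $\rho^*-\epsilon$. For a class of MDPs, let $N^*(\epsilon)$ be the least number of calls with which a randomized algorithm succeeds with probability at least $2/3$ on every member, of any size. The algorithm is told $\mathcal S$, $\mathcal A$, $s_0$, $H$ and $p$.

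Lower bounds on $N^*$ also apply to estimating $V^*$, up to one call, because
$$|[Lv-v](s)-\rho^*|\le\operatorname{span}(v-V^*).\tag{1}$$

### 2.2 Main results

If every episode lasts exactly $H$ steps, then $\rho^*=[L^H0](s_0)/H$, so $H$ calls suffice for every $\epsilon$. Our main theorem shows that one optional step changes this.

**Theorem 1 (Lower bound for bounded episodes).** *Let $H\ge3$, $K\ge1$, $\eta\in(0,1)$ and $\epsilon<\frac12(80H^2K/\eta)^{-K}$. There is a distribution over time-indexed MDPs, whose episodes all last $H-1$ or $H$ steps, on which every algorithm making at most $(1-\eta)(H-1)K$ calls succeeds with probability at most $1/2$. These MDPs share their state and action sets, which have size $(HK/\eta)^{O(K)}$.*

At the threshold value of $\epsilon$, the size of these MDPs is polynomial in $1/\epsilon$.

**Theorem 2 (Upper bound for bounded episodes).** *Under Assumption 2 with $p=1$ and $H\ge2$, the policy held by policy iteration after $1+k(H-1)$ calls satisfies*
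$$\rho^*-\rho^\pi\le H\Big(\frac{\ln H}{k}\Big)^k\qquad(k\ge1).$$
*A value-only algorithm that knows $s_0$ and $H$ estimates $\rho^*$ to the same accuracy with $H-1$ more calls.*

**Corollary 1.** *Let $H\ge 3$ and $\Lambda=\ln(1/\epsilon)$.*

*(a) Under Assumption 2 with $p=1$, as $\epsilon\to0$,*
$$N^*(\epsilon)=(H-1+o(1))\,\frac{\Lambda}{\ln\Lambda}.$$

*(b) For time-indexed MDPs and every $\epsilon<1/(320H^2)$, we have $N^*(\epsilon)=\Theta\big(H\Lambda/\ln(H\Lambda)\big)$, with absolute constants.*

When episodes can be arbitrarily long, the optimal convergence is linear.

**Theorem 3 (Unbounded episodes).** *Put $\lambda=(1-p)^{1/H}$ under Assumption 2 with $p<1$, and $\lambda=1-1/H$ under Assumption 1 with $H\ge2$. As $\epsilon\to0$,*
$$N^*(\epsilon)=(1+o(1))\,\frac{\ln(1/\epsilon)}{\ln(1/\lambda)}.$$
*Policy iteration attains this bound. So does a value-only algorithm that knows $s_0$, $H$ and $p$.*

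**Corollary 2.** *Let $p<1$, and let $F$ be a deterministic operator computed with $J$ calls. Suppose that $\operatorname{span}(Fv-V^*)\le\kappa\operatorname{span}(v-V^*)$ for all $v$ and all MDPs satisfying Assumption 2. Then $\kappa\ge(1-p)^{J/H}$.*

Thus no replacement for $\overline L$ of the same cost contracts by a factor below $1-p$. By Theorem 3, this factor is attained in the amortized sense.

### 2.3 Comparison to related work

The closest upper bound is due to Akian and Gaubert (2013). Under Assumption 1, they show that policy iteration contracts by $1-1/H$ in a weighted norm. This already gives our upper bound for policy iteration under that assumption. Under Assumption 2, their result applies with $H/p$ in place of $H$. The resulting rate is linear even for $p=1$, and is not optimal (Table 1).

| Class | Earlier bound for policy iteration | $N^*(\epsilon)$, attained by policy iteration |
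|---|---|---|
| Assumption 2, $p=1$ | $\Lambda/\ln\frac{H}{H-1}$ | $(H-1)\Lambda/\ln\Lambda$ |
| Assumption 2, $p<1$ | $\Lambda/\ln\frac{H}{H-p}$ | $H\Lambda/\ln\frac1{1-p}$ |
| Assumption 1 | $\Lambda/\ln\frac H{H-1}$ | $\Lambda/\ln\frac H{H-1}$ |

*Table 1: Numbers of calls up to factors $1+o(1)$, where $\Lambda=\ln(1/\epsilon)\to\infty$ and $H\ge3$.*

Bertsekas (1998) and Akian et al. (2019) give linearly convergent value iteration schemes for a known $s_0$. Chen et al. (2026) obtain a contraction for a lazy operator, with a gap exponentially small in $H$. Zurek and Chen (2026) show that restarted Halpern iteration needs $O(\kappa\ln(1/\epsilon))$ evaluations, where $\kappa$ is a condition number that is $O(H/p)$ in our setting. All of these guarantees are linear rates.

Reducing a ratio objective to root finding is the method of Dinkelbach (1967). Radzik (1992) proved bounds of $\log/\log\log$ type for its Newton iteration. We use his argument in Section 4.2, and the value-only half of Theorem 2 is a direct application of it. What is new there is that ordinary policy iteration, which never solves Dinkelbach's subproblem, is equally fast.

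Goyal and Grand-Clément (2023) prove lower bounds on Bellman evaluations for discounted MDPs, and Lee and Ryu (2025) do so for average reward MDPs. Both restrict the iterates by a linear span condition, which excludes policy iteration, and neither addresses bounded episodes. The lower bound in Theorem 3 is a simple strengthening of the discounted chain example, included to complete the comparison. We know of no earlier counterpart of Theorem 1.

Revealing one secret per query is a standard idea in oracle complexity (Nemirovski and Yudin, 1983). Shielding later secrets behind a "wall" appears in Bubeck et al. (2019). Our walls must be built from transition probabilities, and must remain suboptimal in the true MDP.

## 3 Hard instance design

### 3.1 Design overview

For a number $\rho$ and a stationary policy $\pi$, define
$$W^\pi_\rho(s)=\mathbb E^\pi_s\sum_{t<\tau}\big(R(s_t,a_t)-\rho\big),\qquad W_\rho=\max_\pi W_\rho^\pi .$$
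Write $\phi^\pi(\rho)=W^\pi_\rho(s_0)$ and $\phi(\rho)=W_\rho(s_0)$. The function $\phi$ is convex and decreasing, and its root is $\rho^*$. Appendix A collects these standard facts.

We encode $\rho^*$ in $K$ secret digits and guard each digit with $H-2$ secret *keys*. The first key of stage $i$ is shown only to a query that already encodes the first $i-1$ digits. Each further key, and finally the $i$th digit, is shown only to a query that singles out the preceding key. Apart from lucky guesses, a call therefore gains only one of the $(H-1)K$ secrets.

All stages must contribute to the value of one episode, so each is entered with probability $1/K$. For this reason consecutive digits differ in scale by a factor of order $K$, for fixed $H$ and $\eta$. This is the source of the $\ln\ln(1/\epsilon)$.

### 3.2 Construction details

For a set $Y$, let $v(Y)$ denote the average of $v$ over $Y$. The following lemma is proved in Appendix C.

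**Lemma 1 (Walls and keys).** *For $\theta\in(0,1/2]$ there are an integer $n$ and nonempty families $\mathcal Y$ (walls) and $\mathcal Z$ (keys) of nonempty subsets of $[n]$, with $n,|\mathcal Y|,|\mathcal Z|\le\theta^{-O(1)}$, such that:*

*(a) $|Y\cap Z|\le\theta|Y|$ for every wall $Y$ and key $Z$;*

*(b) for every $v\in\mathbb R^n$, at most a $\theta$ fraction of the keys $Z$ satisfy $v(Z)>\max_{Y\in\mathcal Y}v(Y)$.*

In the situation of (b), we say that $v$ *exposes* $Z$.

**Parameters and secrets.** Set
$$M=(H-1)K,\quad m=\lceil4H/\eta\rceil,\quad b=16HKm,\quad\theta=\frac1{4M^2},\quad g_i=\frac{b^{-(i-1)}}4,\quad\bar g=\frac1K\sum_{i=1}^Kg_i .$$
Note that $b\le80H^2K/\eta$. The secrets are independent and uniformly distributed. They are the digits $d_1,\dots,d_K\in\{0,\dots,m-1\}$ and the keys $Z_{i,h}\in\mathcal Z$, for $1\le i\le K$ and $2\le h\le H-1$.

For a word $\alpha$ of digits, let $x_\alpha=\sum_j\alpha_jb^{-j}$. Put $x_i=x_{d_1\cdots d_i}$, with $x_0=0$, and $x^*=x_K$. If $\alpha$ begins with $d_1\cdots d_i$, then
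$$x_i\le x_\alpha\le x_i+mb^{-i-1}.\tag{2}$$
The rewards below lie in $[-\frac12,\frac12]$. Adding $\frac12$ to all of them shifts every gain by $\frac12$ and changes nothing else.

**States.** There are two special states, $s_0$ and $s_1$. State $s_1$ has reward $0$ and moves to $s_0$. For each word $\alpha$ of length at most $K-1$ there is a *tower* with floors $h=2,\dots,H-1$, each a copy of $[n]$. The tower of $d_1\cdots d_{i-1}$ is the *true tower* $i$. The key $Z_{i,h}$ is regarded as a subset of its floor $h$.

**Actions on floor 2.** Every state on floor 2 of tower $\alpha$ has two public actions. One earns $x_\alpha/2$ and moves to $s_0$. The other earns $-x_\alpha/2$ and moves to $s_1$. The states of $Z_{i,2}$ also have a hidden action, which earns $g_i$ and moves to $s_0$ or $s_1$ with equal probability.

Write $x(v)=v(s_1)-v(s_0)$. Under a vector $v$, the better public action and the hidden action have the respective values
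$$v(s_0)+\tfrac12x(v)+\tfrac12|x(v)-x_\alpha|\qquad\text{and}\qquad v(s_0)+\tfrac12x(v)+g_i.\tag{3}$$

**Actions on floors $h\ge3$.** All rewards are $0$. For each wall $Y$, a public action moves to a uniform element of $Y$ on floor $h-1$ of the same tower. The states of $Z_{i,h}$ also have a hidden action, which moves to a uniform element of $Z_{i,h-1}$.

**Actions at $s_0$.** An action of *rank* $i\in\{0,\dots,K\}$ consists of a word $\beta$ of length $K-1$ and sets $Y_1,\dots,Y_K$, subject to the following rules:

- $\beta_j=d_j$ for $j\le\min(i,K-1)$;
- $Y_j=Z_{j,H-1}$ for $j\le i$;
- $Y_{i+1}$ is any wall, if $i<K$;
- $Y_j$ is any wall or any key, for $j>i+1$.

The action draws $j$ uniformly from $[K]$ and moves to a uniform element of $Y_j$ on the top floor of tower $\beta_1\cdots\beta_{j-1}$. Its reward is
$$R_i=-(H-\tfrac12)x_i-\bar g,$$
which is nonincreasing in $i$. There is exactly one action of rank $K$.

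**Numbering.** In the towers, the public actions come first, and the hidden action has the same number throughout a floor. At $s_0$, actions are numbered by increasing rank, and within a rank by their free choices. We reserve $m$ numbers for rank $K$, and the rank-$K$ action takes position $d_K$ among them. Every unused number is a copy of the first action of its state, so a call never returns it.

Call the resulting MDP $\mathcal M$. It is time-indexed, and its episodes last $H-1$ or $H$ steps. It has $O(Hnm^K)$ states and $O(Km^K|\mathcal Y\cup\mathcal Z|^K)$ actions, as Theorem 1 requires.

## 4 Complexity analysis

### 4.1 The lower bound: proof of Theorem 1

The proof uses two lemmas, proved in Appendix B. The first shows that a successful algorithm must find the last digit.

**Lemma 2 (Gain).** *In $\mathcal M$ we have $\rho^*=-x^*$. Every deterministic stationary policy that does not use the rank-$K$ action has gain at most $\rho^*-mb^{-K}$.*

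Order the secrets as
$$Z_{1,2},\dots,Z_{1,H-1},\,d_1,\ Z_{2,2},\dots,Z_{2,H-1},\,d_2,\ \dots,\ d_K,$$
so that $d_i$ has index $(H-1)i$. Attach to $Z_{i,h}$ the hidden actions of its states, and to $d_i$ the actions of rank $i$. Let $\mathcal M_j$ be obtained from $\mathcal M$ by replacing each action attached to a secret of index greater than $j$ with a copy of the first action of its state. Then $\mathcal M_j$ depends only on the first $j$ secrets, and $\mathcal M_M=\mathcal M$.

For $0\le i\le K-1$, define the *window*
$$I_i=\{x:|x-x_i|<b^{-i}/2\}.$$
Since $b\ge2m$, the windows are nested. Given $d_1,\dots,d_{i-1}$, the $m$ possible windows $I_i$ are disjoint. Let $\ell(v)$ be the largest $i$ with $x(v)\in I_i$, or $0$ if there is none.

**Lemma 3 (Locality).** *Let $(H-1)\ell(v)+1\le j\le M$. If $v$ exposes none of the secret keys of index at least $j$, then $\mathcal M$ and $\mathcal M_j$ give the same answer to $v$.*

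*Proof of Theorem 1.* Fix the algorithm's random bits, and let it make $N\le(1-\eta)M$ calls. We compare its real run with a *guided run*. In the guided run, $j_0=0$, and the $t$th query $v_t$ is answered by $\mathcal M_{j_t}$, where
$$j_t=\min\big\{M,\ \max\{j_{t-1}+1,\ (H-1)\ell(v_t)+1\}\big\}.$$

*Step 1: the two runs usually agree.* Consider the key of index $j$ and condition on all other secrets. The guided queries $v_t$ with $j_{t-1}<j$ do not depend on this key. By Lemma 1(b), they expose it with probability at most $N\theta$. So, except with probability $MN\theta\le1/4$, no $v_t$ exposes a key of index greater than $j_{t-1}$. In that case Lemma 3 shows, by induction on $t$, that the two runs coincide.

*Step 2: digits are rarely guessed.* For $1\le i\le K-1$, say that stage $i$ is *rushed* at call $t$ if $j_{t-1}<(H-1)i$ and $\ell(v_t)\ge i$. A stage is rushed at most once. We claim that this happens with probability at most $(H-1)/m$.

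Condition on the keys and on $d_1,\dots,d_{i-1}$. Modify the guided run by using $\min\{\ell(v_t),i-1\}$ in place of $\ell(v_t)$, and stop it when $j_t$ reaches $(H-1)i$. The queries of the modified run do not depend on $d_i,\dots,d_K$.

At most $H-1$ of these queries have $x(v_t)\in I_{i-1}$. Indeed, the first such query raises $j_t$ to at least $(H-1)(i-1)+1$, and every later call raises it further. Each of these queries has $x(v_t)\in I_i$ for at most one value of $d_i$, and the other queries do so for none. Finally, if stage $i$ is rushed at call $t$, then the guided and modified runs make the same first $t$ queries. This proves the claim.

*Step 3: the last digit is rarely reached.* Each call increases $j_t$ by at most $1$, plus $H-1$ for each stage rushed at that call. If $X$ is the total number of rushed stages, then $j_N\le N+(H-1)X$. By Step 2 and Markov's inequality,
$$\Pr(j_N=M)\le\frac{(H-1)\,\mathbb E X}{\eta M}\le\frac{H-1}{\eta m}.$$

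The event $\{j_N<M\}$, and the guided output on this event, do not depend on $d_K$. Since $\epsilon<b^{-K}/2$, Lemma 2 shows that any successful output, whether a number or a policy, determines $d_K$. The success probability is therefore at most
$$\frac14+\frac{H-1}{\eta m}+\frac1m\le\frac14+\frac H{\eta m}\le\frac12.\qquad\blacksquare$$

### 4.2 The matching upper bound: proof of Theorem 2

Let $r_\pi$ be the reward vector of $\pi$, and let $\tilde P_\pi$ be its transition matrix with column $s_0$ set to zero. Put
$$T^\pi=\sum_{k\ge0}\tilde P_\pi^k\mathbf 1,\qquad L_\rho u=\max_\pi\{r_\pi-\rho\mathbf 1+\tilde P_\pi u\}.$$
An algorithm that knows $s_0$ can evaluate $L_\rho$ with one value-only call. Lemmas 4 and 5 below hold under either assumption and for every $p$.

Call a pair $(\rho,u)$ *admissible* if $\rho\le\rho^*$, $u\le W_\rho$ and $u(s_0)\le0$. An *anchor* is a pair $(y,w)$ with $w\ge W_y$. A sequence of admissible pairs $(\rho_t,u_t)$ *follows* the anchor if $y<\rho_0\le\rho_1\le\cdots$ and
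$$a_{t+1}(w-u_{t+1})\le a_t(w-L_{\rho_t}u_t),\qquad\text{where } a_t=\frac1{\rho_t-y}.\tag{4}$$

**Lemma 4.** *Let $\pi_0,\pi_1,\dots$ be consecutive policies of policy iteration, and put $\rho_t=\rho^{\pi_t}$ and $u_t=W^{\pi_t}_{\rho_t}$. This sequence follows every anchor with $y<\rho_0$.*

*Proof.* The vector $u_t$ is the bias of $\pi_t$ that vanishes at $s_0$, so the pairs are admissible. The policy $\pi=\pi_{t+1}$ is greedy for $u_t$, which gives
$$r_\pi-\rho_t\mathbf 1+\tilde P_\pi u_t=L_{\rho_t}u_t\ge u_t.$$
Iterating the monotone affine map on the left gives $W^\pi_{\rho_t}\ge L_{\rho_t}u_t\ge u_t$. At $s_0$, this implies $\rho_{t+1}\ge\rho_t$. Moreover,
$$\frac{w-W^\pi_\rho}{\rho-y}=T^\pi+\frac{w-W_y^\pi}{\rho-y}$$
is nonincreasing in $\rho>y$, because $w\ge W_y^\pi$. Comparing $\rho=\rho_{t+1}$ with $\rho=\rho_t$ gives (4). ∎

**Lemma 5 (Comparison).** *Suppose a sequence follows $(y,w)$. Let $\pi$ be any stationary policy and put $\Gamma=w-W_y^\pi\ge0$. Then*
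$$a_t(W^\pi_{\rho_t}-u_t)\le a_0\tilde P_\pi^t(W^\pi_{\rho_0}-u_0)+\sum_{j<t}(a_j-a_{j+1})\tilde P_\pi^{t-1-j}\Gamma.\tag{5}$$
*Also, for every $k\ge0$,*
$$[\tilde P_\pi^k\Gamma](s_0)\le\phi(y)-\phi^\pi(y)+\|w-W_y\|.\tag{6}$$

*Proof.* Put $E_j=W^\pi_{\rho_j}-u_j$. We have
$$w-u_j=\Gamma+T^\pi/a_j+E_j,\qquad w-L_{\rho_j}u_j\le\Gamma+T^\pi/a_j+\tilde P_\pi E_j.$$
Substituting these into (4) gives $a_{j+1}E_{j+1}\le a_j\tilde P_\pi E_j+(a_j-a_{j+1})\Gamma$, which unrolls to (5).

For (6), subtract $W_y^\pi=r_\pi-y\mathbf 1+\tilde P_\pi W_y^\pi$ from $W_y\ge r_\pi-y\mathbf 1+\tilde P_\pi W_y$. This gives $\tilde P_\pi(W_y-W_y^\pi)\le W_y-W_y^\pi$. Iterate, and use $\Gamma=(W_y-W_y^\pi)+(w-W_y)$. ∎

*Proof of Theorem 2.* We first show that $H-1$ iterations dominate a secant step. Start from any policy $\pi_0$ returned by a call, and take any $y<\rho_0$. Apply Lemma 5 at $s_0$, with $w=W_y$, with $t=H-1$, and with $\pi$ attaining $W_{\rho_0}$.

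Consider a state that can be reached from $s_0$ in $H-1$ steps without returning. Since $p=1$, every action there leads surely to $s_0$. Every greedy policy maximizes the immediate reward at such a state, so $u_0=W_{\rho_0}$ there. The first term on the right of (5) therefore vanishes at $s_0$, and (6) gives
$$a_t\phi^\pi(\rho_t)\le(a_0-a_t)\big(\phi(y)-\phi^\pi(y)\big).$$
The function $\phi^\pi$ is affine and equals $\phi$ at $\rho_0$. Hence the left side equals $a_0\phi(\rho_0)-(a_0-a_t)\phi^\pi(y)$. It follows that
$$a_t\phi(y)\le\sigma,\qquad\text{where }\sigma=\frac{\phi(y)-\phi(\rho_0)}{\rho_0-y}.$$
Equivalently,
$$\rho_{H-1}\ge y+\phi(y)/\sigma=\rho_0+\phi(\rho_0)/\sigma.\tag{7}$$

We now apply Radzik's argument. Let $z_{-1}=-1$, and for $i\ge0$ let $z_i\ge0$ be the gain after $1+i(H-1)$ calls. We may assume $z_k<\rho^*$, and then (7) shows that $z_{-1}<z_0<\dots<z_k$. Let $\sigma_i$ be the absolute slope of the chord of $\phi$ over $[z_{i-1},z_i]$. By convexity, $H\ge\sigma_0\ge\dots\ge\sigma_k\ge1$.

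By (7), $z_{i+1}-z_i\ge\phi(z_i)/\sigma_i$. Thus
$$\phi(z_{i+1})=\phi(z_i)-\sigma_{i+1}(z_{i+1}-z_i)\le\phi(z_i)\Big(1-\frac{\sigma_{i+1}}{\sigma_i}\Big)\le\phi(z_i)\ln\frac{\sigma_i}{\sigma_{i+1}}.$$
These $k$ logarithms are nonnegative and sum to at most $\ln H$. Since $\phi(z_0)\le H$, the arithmetic–geometric mean inequality gives
$$\rho^*-z_k\le\phi(z_k)\le H(\ln H/k)^k.$$

The value-only algorithm runs the secant method from $z_{-1}=-1$ and $z_0=0$. Its iterates stay at most $\rho^*$ by convexity, so the same bound applies. It needs $k+1$ values $\phi(\rho)=[L_\rho^H0](s_0)$. All of them share the first call $L0$, so the total is $1+(k+1)(H-1)$ calls. ∎

## 5 Conclusion

We determined the number of Bellman evaluations needed with a frequent state, including the leading constant. Episodes of fixed length, of bounded length, and of bounded expected length have three different complexities: independent of $\epsilon$, of order $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$, and of order $\ln(1/\epsilon)$. Policy iteration is asymptotically optimal in the last two cases.

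Our lower bounds use large action sets, and they do not cover algorithms that read the Q-values of non-greedy actions. We also leave open whether a value-only algorithm can attain the optimal constants without knowing the frequent state.

## Appendix A. Preliminaries

**Return times.** There are constants $B,c\ge1$ such that $\mathbf 1\le T^\pi\le B\mathbf 1$ and, in the cases of Theorem 3,
$$\|\tilde P_{\pi_1}\cdots\tilde P_{\pi_k}\|\le c\lambda^k$$
for all policies.

- Under Assumption 2, $\Pr(\tau>k)\le(1-p)^{\lfloor k/H\rfloor}$. We take $B=H/p$ and, for $p<1$, $c=1/(1-p)$.
- Under Assumption 1, the vector $T$ of maximal expected return times satisfies $\tilde P_\pi T\le T-\mathbf 1\le\lambda T$. We take $B=c=H$.

**Values up to the first return.** We have $W_\rho^\pi=W_0^\pi-\rho T^\pi$. When all policies terminate almost surely, the optimal total reward is the unique fixed point of the dynamic programming operator, and one deterministic stationary policy attains it at every state (Bertsekas and Tsitsiklis, 1991). Thus $W_\rho$ is the unique fixed point of $L_\rho$. Each of its coordinates is convex in $\rho$, with slopes in $[-B,-1]$. Moreover,
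$$\|L_\rho^ku-W_\rho\|\le c\lambda^k\|u-W_\rho\|,$$
and $L_\rho^Hu=W_\rho$ when $p=1$.

**Gain and bias.** The renewal–reward theorem gives $\phi^\pi(\rho)=(\rho^\pi-\rho)T^\pi(s_0)$. Hence $\rho^*$ is the root of $\phi$, and $\rho^*-\rho\le\phi(\rho)$ for $\rho\le\rho^*$. The vectors $W^\pi_{\rho^\pi}$ and $W_{\rho^*}$ are the biases that vanish at $s_0$. In particular, $\operatorname{span}(V^*)\le2B$.

**Residuals.** For every $u$,
$$\|W_\rho-u\|\le B\|L_\rho u-u\|\le2B\|W_\rho-u\|.\tag{8}$$
For the first inequality, use
$$W^\pi_\rho-u=\sum_{k\ge0}\tilde P_\pi^k\,(r_\pi-\rho\mathbf 1+\tilde P_\pi u-u).$$
This bounds $W_\rho^\pi-u$ from above for every $\pi$, and from below for a policy attaining $L_\rho u$. The second inequality holds because $L_\rho$ is nonexpansive.

## Appendix B. Missing proofs from Sections 2 and 4

### B.1 Gain: proof of Lemma 2

Take $\rho=-x^*$, so that $W_\rho(s_1)=x^*$. For a state $s$ on floor $h$, define its *surplus*
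$$\omega(s)=W_\rho(s)-(h-\tfrac12)x^*.$$
By (3), the surplus on floor 2 of tower $\alpha$ is $|x^*-x_\alpha|/2$, except on $Z_{i,2}$, where it is the larger of this number and $g_i$. On a higher floor, it is the largest average surplus among the sets to which the state can move.

In a tower $\alpha$ that is not true, every state therefore has surplus $|x^*-x_\alpha|/2$.

In the true tower $i$, (2) gives $|x^*-x_{i-1}|/2\le mb^{-i}/2\le g_i$. Induction on $h$, using Lemma 1(a), gives the following bounds on floor $h$:

- every state has $\omega\le g_i$, with equality on $Z_{i,h}$;
- every state outside $Z_{i,h}$ has $\omega\le mb^{-i}/2+(h-2)\theta g_i$;
- every wall $Y$ has $\omega(Y)\le mb^{-i}/2+(h-1)\theta g_i$.

Since $H\theta\le1/2$, every wall on the top floor has $\omega(Y)\le mb^{-i}/2+g_i/2$.

Choosing an action of rank $i$ at $s_0$, and continuing optimally until the return, has value
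$$(H-\tfrac12)(x^*-x_i)+\frac1K\sum_{j=1}^K\big(\omega(Y_j)-g_j\big).$$
The terms with $j\le i$ vanish, so the value is $0$ for rank $K$.

Now let $i<K$. The term $j=i+1$ is at most $mb^{-i-1}/2-g_{i+1}/2$. For $j>i+1$, the word of the tower begins with $d_1\cdots d_i$. The corresponding term is at most $0$ if that tower is true, and at most $mb^{-i-1}/2$ otherwise, by (2). The value is thus at most
$$Hmb^{-i-1}-\frac{g_{i+1}}{2K}=-Hmb^{-i-1}\le-Hmb^{-K}.$$

Hence $\phi(-x^*)=0$, so $\rho^*=-x^*$. A policy that does not use rank $K$ has $(\rho^\pi-\rho^*)T^\pi(s_0)\le-Hmb^{-K}$. Since $T^\pi(s_0)\le H$, the lemma follows. ∎

### B.2 Locality: proof of Lemma 3

It suffices to show that each action attached to an index $j'>j$ is weakly dominated under $v$ by a lower-numbered action of $\mathcal M_j$.

*Floor 2.* The hidden action in the true tower $i$ has $j'=(H-1)(i-1)+1$. Since $j'>j$, we have $i-1>\ell(v)$, and so $x(v)\notin I_{i-1}$. Then $|x(v)-x_{i-1}|/2\ge g_i$, and (3) shows that a public action is at least as good.

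*Higher floors.* The hidden action moves to the key of index $j'-1\ge j$. This key is not exposed, so some wall is at least as good.

*The state $s_0$.* The highest rank in $\mathcal M_j$ is $i=\lfloor j/(H-1)\rfloor$. Suppose $i<K$, since otherwise there is nothing to prove. The key $Z_{i+1,H-1}$ has index $(H-1)(i+1)-1\ge j$, so it is not exposed.

Take an action of rank $i'>i$. Replace its set $Y_{i+1}=Z_{i+1,H-1}$ by the best wall, and keep $\beta$ and all the other sets. The result is a valid action of rank $i$. Its expected next value under $v$ is no smaller, and its reward is $R_i\ge R_{i'}$. ∎

### B.3 Lower bound in Theorem 3

We show that $N\ge1$ calls do not suffice when $\epsilon<\lambda^{N+1}/8$.

Apply Lemma 1 with $\theta=1/(8N^2)$. Draw keys $Z_1,\dots,Z_N$ and a number $d\in\{1,2,3,4\}$ independently and uniformly. The states are $s_0$, two states $+$ and $-$, and floors $1,\dots,N$, each a copy of $[n]$. The reward is $1$ at $+$ and $0$ elsewhere. Every action moves to $s_0$ with probability $1-\lambda$, so the relevant assumption holds. With the remaining probability, the moves are as follows.

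- The states $+$ and $-$ stay where they are.
- On floor 1, the public action moves to $-$. The states of $Z_1$ have a hidden action that moves to $+$.
- On floor $h\ge2$, the public actions move uniformly to a wall on floor $h-1$. The states of $Z_h$ have a hidden action that moves uniformly to $Z_{h-1}$.
- At $s_0$, there is a public action for each wall $Y$ and each $d'\in\{1,2,3,4\}$. It moves uniformly to $Y$ on floor $N$ with probability $d'/4$, and otherwise to $-$. The hidden action does the same with $Z_N$ and $d$, and takes position $d$ among four reserved numbers.

Hidden actions are numbered last, and unused numbers are copies of the first action.

By the renewal–reward theorem, the gain of a policy is $\lambda^{N+1}$ times the probability that these moves lead from $s_0$ to $+$. By Lemma 1(a) and induction on the floor, this probability is at most $N\theta\le1/8$ after a public action at $s_0$. After the hidden action, its maximum is $d/4$. So $\rho^*=d\lambda^{N+1}/4$, and any successful output determines $d$.

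Answer the $t$th call as if the only hidden actions were those on floors $1,\dots,t$. Then $v_t$ depends only on $Z_1,\dots,Z_{t-1}$. The answer is the true one unless $v_t$ exposes some $Z_j$ with $j\ge t$. This occurs for some $t$ with probability at most $N^2\theta=1/8$. The output of the modified run does not depend on $d$. The success probability is therefore at most $1/8+1/4<2/3$. ∎

### B.4 Upper bound in Theorem 3

Fix $\mu\in(\lambda,1)$. By dominated convergence, we can choose $\zeta\in(0,1]$ such that the numbers $\kappa_k=6\min\{\zeta,Bc\lambda^k\}$ satisfy
$$\sum_{k\ge0}\kappa_k\mu^{-k-1}\le\tfrac12.\tag{9}$$
Below, $C$ denotes constants that depend only on $B,c,\lambda,\mu$.

We divide the computation into rounds of $J$ steps. A round starts from an admissible pair $(\rho_0,u_0)$ with *residual* $\Delta=B\|L_{\rho_0}u_0-u_0\|$. Write $\delta_t=\rho^*-\rho_t$. Admissibility and (8) give
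$$\delta_0\le\phi(\rho_0)\le\|W_{\rho_0}-u_0\|\le\Delta.$$
If $\Delta=0$, the problem is solved. Otherwise the round follows an anchor with
$$y=\rho_0-\Delta,\qquad W_y\le w\le W_y+\zeta\Delta\mathbf 1.$$
Policy iteration does so automatically by Lemma 4, so its rounds exist only in the analysis.

**The value-only algorithm.** It starts from the admissible pair $(0,0)$. In each round it computes $\Delta$ and
$$w=L_y^ku_0+\tfrac12\zeta\Delta\mathbf 1,\qquad\text{where } c\lambda^k(B+1)\le\zeta/2.$$
This is a valid anchor because $\|W_y-u_0\|\le(B+1)\Delta$. It costs $J_0=k+1$ calls, a number independent of $J$. The algorithm then repeats the following step $J$ times:
$$D_t=\frac{w-L_{\rho_t}u_t}{\rho_t-y},\qquad\rho_{t+1}=\max\Big\{\rho_t,\ y+\frac{w(s_0)}{D_t(s_0)}\Big\},\qquad u_{t+1}=w-(\rho_{t+1}-y)D_t.$$
The step resembles the deflation of Akian et al. (2019), with a secant slope in place of their hitting-time weights.

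Condition (4) holds with equality. To check admissibility, note that $L_{\rho_t}u_t\le W_{\rho_t}$, so $D_t\ge a_t(W_y-W_{\rho_t})\ge\mathbf 1$. Convexity then gives
$$u_{t+1}=L_{\rho_t}u_t-(\rho_{t+1}-\rho_t)D_t\le W_{\rho_{t+1}}.$$
Also $u_{t+1}(s_0)\le0$, with equality if $\rho_{t+1}>\rho_t$. In that case $\phi(\rho_{t+1})\ge0$, so $\rho_{t+1}\le\rho^*$.

**Every round makes progress.** Apply (5) with $\pi$ attaining $W_{\rho_t}$. Since $\Delta\le\rho_j-y\le2\Delta$ for all $j$,
$$W_{\rho_t}-u_t\le2c\lambda^t\Delta\mathbf 1+\frac2\Delta\sum_{j<t}(\delta_j-\delta_{j+1})\tilde P_\pi^{t-1-j}\Gamma.\tag{10}$$
We have $W_y^\pi\ge W^\pi_{\rho_t}=W_{\rho_t}\ge W_y-2B\Delta\mathbf 1$, so $\|\Gamma\|\le3B\Delta$. Therefore
$$\delta_t\le\|W_{\rho_t}-u_t\|\le2c\lambda^t\Delta+6Bc\sum_{j<t}\lambda^{t-1-j}(\delta_j-\delta_{j+1}).\tag{11}$$
Summing over $t$ gives $\sum_t\delta_t\le C\Delta$. Since $\delta_t$ is nonincreasing, $\delta_t\le C\Delta/(t+1)$. Substituting this into (11) and using (8), the next residual satisfies $\Delta'\le C\Delta/J$. For large $J$, every round thus halves the residual.

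**Flat rounds have the optimal rate.** Call a round *flat* if the one-sided slopes of $\phi$ at the points of
$$I=[\rho^*-2\Delta,\ \rho^*-\mu^J\Delta]$$
differ by at most $\zeta$. We claim that in a flat round $\delta_t\le4c\mu^t\Delta$ for all $t\le J$.

The claim is immediate if $\delta_t\le\mu^J\Delta$. Otherwise both $y$ and $\rho_t$ lie in $I$. The line $\phi^\pi$ supports $\phi$ at $\rho_t$, so $\phi(y)-\phi^\pi(y)\le2\zeta\Delta$. By (6), $[\tilde P_\pi^k\Gamma](s_0)\le3\zeta\Delta$. This quantity is also at most $3Bc\lambda^k\Delta$. Evaluating (10) at $s_0$ gives
$$\delta_t\le2c\lambda^t\Delta+\sum_{j<t}\kappa_{t-1-j}\,\delta_j.$$
The claim follows by induction on $t$, using (9). By (11) and (8), a flat round therefore has $\Delta'\le C\mu^J\Delta$.

**Few rounds are not flat.** Since the residual halves in each round, any point lies in the interval $I$ of at most $1+\log_2(2\mu^{-J})$ rounds. The slope of $\phi$ is monotone and has total variation at most $B$. The number of rounds that are not flat is thus at most
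$$(B/\zeta)\big(1+\log_2(2\mu^{-J})\big),$$
independently of the MDP and of $\epsilon$.

The initial residual is at most $4B^2$. For large $J$, both algorithms therefore reach accuracy $\epsilon$ within
$$\frac{(J+J_0)\ln(1/\epsilon)}{J\ln(1/\mu)-\ln C}+O(1)$$
calls, uniformly over the class. Let $\epsilon\to0$, then $J\to\infty$, and then $\mu\downarrow\lambda$. ∎

### B.5 Proofs of the corollaries

*Corollary 1(a).* For fixed $H$ and $\eta$, Theorem 1 applies with $K=(1-o(1))\Lambda/\ln\Lambda$. Theorem 2 gives accuracy $\epsilon$ with $k=(1+o(1))\Lambda/\ln\Lambda$. Let $\eta\to0$.

*Corollary 1(b).* For the lower bound, apply Theorem 1 with $\eta=1/2$ and
$$K=\max\{1,\lfloor\Lambda/(8\ln(H\Lambda))\rfloor\}.$$

For the upper bound, first suppose $\Lambda>H^2$. Theorem 2 with $k=\lceil4\Lambda/\ln\Lambda\rceil$ suffices, since then $k/\ln H\ge\sqrt\Lambda$.

Now suppose $\Lambda\le H^2$. When $v(s_0)=0$, the entries of $Lv$ on one layer depend only on the entries of $v$ on the next layer. So $H$ backward passes for different values of $\rho$, started at consecutive calls, can share $2H$ calls. The signs of $\phi$ at $H$ equally spaced points shrink an interval containing $\rho^*$ by a factor of at least $H$. Hence $2H\lceil\Lambda/\ln H\rceil$ calls suffice, and here $\ln(H\Lambda)\le3\ln H$. ∎

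*Corollary 2.* By (1), applying $F$ to the zero vector $k$ times and making one more call estimates $\rho^*$ within $2B\kappa^k$. This uses $kJ+1$ calls. Appendix B.3 gives $2B\kappa^k\ge\lambda^{kJ+2}/8$. Take $k$th roots and let $k\to\infty$. ∎

## Appendix C. Supporting lemma: proof of Lemma 1

We use the ε-net theorem of Haussler and Welzl (1987). For a finite set $X\subset\mathbb R^n$ and $\gamma\in(0,1/2)$, it gives a subset of $X$ of size $O((n/\gamma)\log(n/\gamma))$ that meets every open half-space containing more than $\gamma|X|$ points of $X$.

Choose a prime $q\in[C_0\theta^{-2},2C_0\theta^{-2}]$, where $C_0$ is a large absolute constant. Let $n=q^2$ and identify $[n]$ with $\mathbb F_q^2$. Let $\mathcal F$ consist of the graphs of the polynomials of degree at most 2, as in the designs of Nisan and Wigderson (1994). These are $q^3$ sets of size $q$, and any two of them share at most $2\le\theta q$ points.

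Identify each set with its uniform distribution, a point of $\mathbb R^n$. Apply the theorem with $\gamma=\theta/2$, and let $\mathcal Y$ be the resulting net. Since $1/\theta\le\sqrt q$, its size is $O(q^{5/2}\log q)$, which is at most $q^3/2$ for large $C_0$. Put $\mathcal Z=\mathcal F\setminus\mathcal Y$. Part (a) follows from the bound on intersections.

For part (b), the case $v=0$ is trivial. Otherwise, the open half-space
$$\{\nu:\nu\cdot v>\max_{Y\in\mathcal Y}v(Y)\}$$
contains no point of the net. It therefore contains at most $\theta q^3/2\le\theta|\mathcal Z|$ members of $\mathcal F$. ∎
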